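\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{Scale-free weak synchronization of smooth multi-agent systems
with bounded states forces a linear internal model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network synchronizes weakly if the relative measurements of all its
agents tend to zero. For linear systems, scale-free output
synchronization is known to imply weak synchronization on every
directed graph. We study the nonlinear case. Consider
finite-dimensional, time-invariant agents and protocols, smooth in
continuous time or locally Lipschitz in discrete time, that synchronize
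weakly with bounded states on every weighted directed graph. We prove
that all their steady-state outputs are finite sums of sinusoids, with
frequencies in one fixed finite set. This holds even if the protocols
exchange additional signals that never vanish. For fully actuated
continuous-time agents that measure their own state, this condition
characterizes the compact exosystems for which such a design exists,
whereas scale-free output synchronization is possible for every smooth
one. Finally, on an explicit known network of $N$ agents whose sources
have any other kind of smooth steady-state output, we show that weak
synchronization with bounded states and Lipschitz dynamics requires
agents of order $\Omega(\log N)$, and that order $O(\log N)$ suffices.
\end{abstract}

\section{Introduction}

A protocol for a multi-agent system (MAS) is scale-free if it is
designed without knowledge of the network. Output synchronization
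nevertheless needs a directed spanning tree, which a failing link can
destroy. Stoorvogel, Saberi and Liu \cite{weak} therefore introduced
weak synchronization, which only asks that the relative measurement of
each agent vanishes. Each basic bicomponent then synchronizes
internally, and the other agents approach convex combinations of the
resulting trajectories. Their main theorem says that, for linear
continuous-time systems, scale-free output synchronization and
scale-free weak synchronization are equivalent. They point out that
their proof of the implication from the former to the latter depends on
linearity.

Much of the interest in synchronization concerns nonlinear behavior,
such as limit cycles, chaotic motion, or oscillators that negotiate a
common frequency. Synchronizing agents must share an internal model,
both in the linear case \cite{wsa} and in the nonlinear case \cite{wwa}.
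On connected networks this model can be nonlinear \cite{imc}. This
raises two questions:
\begin{itemize}
\item Does a nonlinear scale-free protocol also synchronize weakly when
the spanning tree is lost?
\item If not, can it be redesigned to do so while keeping its
synchronized trajectories?
\end{itemize}
Existing work without connectivity assumptions does not settle them.
The adaptive protocols of \cite{delta} apply to identical linear agents
and keep the relative measurements below a threshold. In containment
control, arbitrary moving leaders are handled by discontinuous feedback
\cite{cre}. Known obstructions to scalability, such as \cite{tbs},
concern the stability of linear consensus.

We show that the answer to the first question is no. For smooth
finite-dimensional designs with bounded states, the answer to the
second is also no, unless the trajectories were already those of a
linear system. More precisely, scale-free weak synchronization forces
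all steady-state outputs, in all networks, to come from one linear
oscillator (Theorem~\ref{main}). For fully actuated agents that measure
their own state this condition is also sufficient, while output
synchronization imposes no such condition (Theorem~\ref{design}).

The reason is convexity. Downstream agents must reproduce mixtures of
time shifts of a trajectory, and these mixtures form an
infinite-dimensional set unless the trajectory solves a linear
equation. If all exchanged signals vanish, one agent has to generate
the mixtures by itself. For recurrent outputs in continuous time, three
agents then already force linearity (Theorem~\ref{three}).

The difficult case is that of collaborative protocols, whose additional
signals need not vanish under the definition of \cite{weak}. An agent
can then be told by its neighbors what to do next. We prove that a long
path of agents of fixed order cannot relay this information. On an
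explicit network of $N$ agents, the order needed to do so is
$\Theta(\log N)$ (Theorem~\ref{order}). The entropy computation behind
the lower bound adapts the converse argument for priority encoding and
multilevel diversity coding \cite{pet,ryh,jml}. The upper bound adapts
the pebbling idea used to traverse hash chains \cite{jak}.

\section{Communication network and graph}

A graph on finitely many nodes is given by weights $a_{ij}\geq0$ with
$a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to
$i$. Its Laplacian is defined by $(Lz)_i=\sum_j a_{ij}(z_i-z_j)$. A
basic bicomponent is a strongly connected component that no edge
enters.

We use the following standard facts; see \cite[Section 2]{weak}. The
eigenvalue $0$ of $L$ is semisimple and all other eigenvalues have
positive real part. Hence, for some $C,c>0$ depending on the graph,
\begin{equation}\label{decay}
\|e^{-Lt}\|\leq C,\qquad \|Le^{-Lt}\|\leq Ce^{-ct}\qquad(t\geq0).
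\end{equation}
If there is a directed spanning tree, then $\ker L$ consists of the
constant vectors and, after reordering the nodes,
\begin{equation}\label{block}
L=\begin{pmatrix}L_0&L_{01}\\0&L_1\end{pmatrix}.
\end{equation}
Here $L_1$ is the Laplacian of the only basic bicomponent, and $L_0$,
if present, is a nonsingular M-matrix.

One construction will be used repeatedly. Given some nodes of a graph,
a \emph{collector} is a new node, labeled $0$, with an edge from each
of them. A \emph{tail of length $K$} consists of further new nodes
$1,\dots,K$ and edges $0\to1\to\dots\to K$ of weight one. These nodes
have no influence on the original graph.

\section{Weak synchronization of nonlinear MAS}

The time axis is $\TT=\R$ or $\TT=\mathbb Z$. Both $x^+$ and $\sigma x$
denote the derivative of $x$ in continuous time and $x(\cdot+1)$ in
discrete time. We combine an agent and its protocol into one system
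\begin{equation}\label{agent}
x_i^+=f_i(x_i,\zeta_i,\hat\zeta_i),\qquad y_i=h_i(x_i)\in\R^p,\qquad
\eta_i=g_i(x_i),
\end{equation}
where $x_i\in\R^{n_i}$ and
\[
\zeta_i=\sum_j a_{ij}(y_i-y_j),\qquad
\hat\zeta_i=\sum_j a_{ij}(\eta_i-\eta_j).
\]
We call $n_i\geq1$ the \emph{order} of the agent. The maps
$f_i,g_i,h_i$ are always locally Lipschitz, and the agent is
\emph{smooth} if they are $C^\infty$. The state includes all observer
states and adaptive gains. Local measurements are absorbed in $f_i$,
and $\eta_i$ may be the whole state. In particular, \eqref{agent}
contains the linear closed loops of \cite{weak}.

A \emph{family} is a set of such agents with common dimensions of $y_i$
and $\eta_i$. A \emph{network} is a graph with a member of the family
at each node. A member may be used at several nodes.

\begin{definition}\label{sf}
A family achieves \textbf{bounded scale-free weak synchronization} if,
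in every network, every solution is bounded on $t\geq0$ and satisfies
$\zeta_i(t)\to0$ for all $i$.

It achieves \textbf{bounded scale-free output synchronization} if, in
every network with a directed spanning tree, every solution is bounded
on $t\geq0$ and satisfies $y_i(t)-y_j(t)\to0$ for all $i,j$.
\end{definition}

These are the notions of \cite{weak} with boundedness added. Bounds and
rates may depend on the network and the initial state in any way, and
nothing is required of $\hat\zeta_i$.

\begin{definition}
A function $\varphi$ on $\TT$ is a \textbf{limit} of a signal $y$ if
$y(t_k+\cdot)\to\varphi$ locally uniformly for some $t_k\to\infty$. A
\textbf{steady-state output} of a family is a limit of the output of
any agent, along any solution of any network.
\end{definition}

A function on $\R$ is called \emph{regular} if it is $C^\infty$. Every
function on $\mathbb Z$ is called regular. A \emph{trigonometric
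polynomial} is a finite sum $\sum_\omega c_\omega e^{\ii\omega t}$ with
$\omega$ real. Its \emph{frequencies} are the $\omega$ with
$c_\omega\neq0$. We count $\omega$ and $-\omega$ separately, and work
modulo $2\pi$ in discrete time. By Dirichlet's approximation theorem,
finitely many trigonometric polynomials are always limits of themselves
along a common sequence $t_k$.

For a regular scalar function $\varphi$ and a given integer $K$, put
\[
J\varphi(t)=\bigl(\varphi(t),\sigma\varphi(t),\dots,
\sigma^{K-1}\varphi(t)\bigr)\in\R^K.
\]
We start with two elementary lemmas.

\begin{lemma}\label{flat}
Let $\varphi:\TT\to\R$ be bounded and regular. If $J\varphi(\TT)$ lies
in an affine hyperplane, then $\varphi$ is a trigonometric polynomial
with at most $K-1$ nonzero frequencies.
\end{lemma}

\begin{proof}
There is a nonzero polynomial $Q$ of degree at most $K-1$ such that
$Q(\sigma)\varphi$ is constant. So $\varphi$ is a finite combination of
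terms $t^le^{zt}$. Boundedness on the whole axis leaves only terms with
$l=0$ and $z=\ii\omega$. Each nonzero frequency gives a different root
of $Q$, namely $\ii\omega$ in continuous time and $e^{\ii\omega}$ in
discrete time.
\end{proof}

\begin{lemma}\label{sums}
Let $c:[0,\infty)\to\R^K$ be locally Lipschitz, with image in no affine
hyperplane. Then $\{c(\tau_1)+\dots+c(\tau_K):\tau_b\geq0\}$ has
positive Lebesgue measure.
\end{lemma}

\begin{proof}
For large $T$ the set $c([0,T])$ lies in no affine hyperplane, so
$G=\int_0^T\dot c\,\dot c\T d\tau$ is positive definite. Expanding the
determinants gives
\[
\int_{[0,T]^K}\det\bigl(\dot c(\tau_1),\dots,\dot c(\tau_K)\bigr)^2
\,d\tau_1\cdots d\tau_K=K!\det G>0.
\]
Thus the Lipschitz map $\tau\mapsto\sum_b c(\tau_b)$ has nonzero
Jacobian on a set of positive measure. By the area formula, its image
has positive measure.
\end{proof}

The next lemma is the main technical step. It limits the set of signals
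that all agents of a tail can produce simultaneously. We state it for
the more general chain
\begin{equation}\label{chain}
x_i^+=F_i(t,x_i,x_{i-1}),\qquad y_i=h_i(x_i)\in\R,\qquad
x_i\in\R^{n_i},\quad i=1,\dots,K,
\end{equation}
driven by an arbitrary signal $x_0$. Here $F_i(t,\cdot,\cdot)$ and
$h_i$ are Lipschitz on bounded sets, uniformly in $t$.

\begin{lemma}\label{tail}
Let $K=2^m$ and fix a sequence $t_k\to\infty$. Let $\Phi$ be the set of
regular functions $\varphi$ for which \eqref{chain} has a solution with
$x_0,\dots,x_K$ bounded and with $y_i(t_k+\cdot)\to\varphi$ locally
uniformly for every $i=1,\dots,K$. If
$\{J\varphi(0):\varphi\in\Phi\}$ has positive outer measure in $\R^K$,
then
\[
\frac1K\sum_{i=1}^K n_i\geq1+\frac m4 .
\]
\end{lemma}

\begin{proof}
We use maximum norms. For an integer $\rho$, let $\Phi_\rho$ consist of
those $\varphi\in\Phi$ that have such a solution with all
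$|x_i(t)|\leq\rho$, and that satisfy $|\sigma^l\varphi(t)|\leq\rho$ for
$0\leq l\leq K$ and $0\leq t\leq1$. Since $\Phi=\bigcup_\rho\Phi_\rho$,
we can fix $\rho$ such that
$\mathcal J=\{J\varphi(0):\varphi\in\Phi_\rho\}$ has outer measure
$\mu>0$.

Let $\varepsilon=2^{-\lambda}$, where $\lambda$ is a positive multiple
of $K$. Below, constants $C$ and terms $O(1)$ are bounded independently
of $\lambda$. All grids are anchored at the origin and have half-open
cells. For each cube of the $\varepsilon$-grid of $\R^K$ that meets
$\mathcal J$, select one $\varphi\in\Phi_\rho$ with $J\varphi(0)$ in
that cube, together with a corresponding solution bounded by $\rho$.
The number of selections is finite and at least $\mu\varepsilon^{-K}$.
We can therefore fix one $k$ such that all selections satisfy
\begin{equation}\label{close}
|y_i(t_k+t)-\varphi(t)|\leq\varepsilon\qquad
(0\leq t\leq K,\ 1\leq i\leq K).
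\end{equation}

\emph{Step 1: what a block of agents determines.} Suppose two
selections $(x,\varphi)$ and $(\tilde x,\tilde\varphi)$ satisfy
$|x_i(t_k)-\tilde x_i(t_k)|\leq\varepsilon$ for $j$ consecutive agents
$i=a+1,\dots,a+j$. We claim that $\psi=\varphi-\tilde\varphi$ satisfies
\begin{equation}\label{holder}
|\sigma^l\psi(0)|\leq C\varepsilon^{1-l/j}\qquad(0\leq l<j).
\end{equation}
Put $d_i(t)=|x_i(t_k+t)-\tilde x_i(t_k+t)|$. In discrete time,
induction on $l$ gives $d_i(l)\leq C\varepsilon$ for
$a+l<i\leq a+j$. Taking $i=a+j$ and using \eqref{close} gives
$|\psi(l)|\leq C\varepsilon$ for $l<j$, which implies \eqref{holder}.

In continuous time, Gronwall's inequality gives
\[
d_i(t)\leq C\Bigl(\varepsilon+\int_0^t d_{i-1}(\tau)\,d\tau\Bigr)
\qquad(0\leq t\leq1,\ a<i\leq a+j).
\]
Starting from $d_a\leq2\rho$, induction yields
$d_{a+l}(t)\leq C(\varepsilon+t^l)$ for $l\leq j$. With \eqref{close}
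we obtain $|\psi(t)|\leq C\varepsilon$ on $[0,T]$, where
$T=\varepsilon^{1/j}$. As $|\psi^{(j)}|\leq2\rho$ there, Taylor's
theorem shows that the polynomial
\[
u\longmapsto\sum_{l<j}\frac{\psi^{(l)}(0)T^l}{l!}u^l
\]
is bounded by $C\varepsilon$ on $[0,1]$. All norms on polynomials of
degree less than $j$ are equivalent, so its coefficients are bounded by
$C\varepsilon$. This is \eqref{holder}.

\emph{Step 2: entropies.} Draw one selection uniformly at random, and
let $H$ denote Shannon entropy in bits. Let $X_i$ be the cube of the
$\varepsilon$-grid of $\R^{n_i}$ that contains $x_i(t_k)$. Then
\begin{equation}\label{HX}
H(X_i)\leq n_i\lambda+O(1).
\end{equation}
For $j=1,2,4,\dots,K$, consider the grid of $\R^K$ with side
$\varepsilon^{1-l/j}$ in the coordinates $l=0,\dots,j-1$ and side $1$
in the others. Let $Z_j$ be its cell containing $J\varphi(0)$, and let
$Z_{1/2}$ be a constant. All sides are integer powers of two, lie in
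$[\varepsilon,1]$, and are nonincreasing in $j$. Hence $Z_j$ determines
$Z_{j/2}$, and every cell is a union of $\varepsilon$-cubes.

A cell of grid $j$ has volume $v_j=\varepsilon^{(j+1)/2}$. At most
$C/v_j$ cells meet $\mathcal J$. Each contains at most
$v_j\varepsilon^{-K}$ selected points, and so has probability at most
$v_j/\mu$. Therefore
\begin{equation}\label{HZ}
H(Z_j)=\tfrac12(j+1)\lambda+O(1)\qquad(j=1,2,4,\dots,K).
\end{equation}
Let $B$ be a block of $j$ consecutive agents and $X_B=(X_i)_{i\in B}$.
By \eqref{holder} and $|J\varphi(0)|\leq\rho$, only a bounded number of
values of $Z_j$ is compatible with a given $X_B$. Hence
$H(Z_j\mid X_B)=O(1)$. Expanding $H(X_B,Z_j\mid Z_{j/2})$ in both
orders now gives
\begin{equation}\label{rule}
H(X_B\mid Z_{j/2})=H(Z_j)-H(Z_{j/2})+H(X_B\mid Z_j)+O(1).
\end{equation}

\emph{Step 3: summation over block lengths.} Split $\{1,\dots,K\}$ into
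$K/j$ consecutive blocks of length $j$. Let $A_j$ be the sum of
$H(X_B\mid Z_{j/2})$ over these blocks, and put $A_{2K}=0$. By
subadditivity, the sum of $H(X_B\mid Z_j)$ over the same blocks is at
least $A_{2j}$. So \eqref{rule} implies
\[
A_j\geq\frac Kj\bigl(H(Z_j)-H(Z_{j/2})\bigr)+A_{2j}-O(1).
\]
By \eqref{HZ}, the first term on the right is $K\lambda+O(1)$ for
$j=1$, and $K\lambda/4+O(1)$ for each of the $m$ other values of $j$.
Summing and using \eqref{HX}, we get
\[
\lambda\sum_i n_i+O(1)\geq A_1\geq K\lambda(1+m/4)-O(1).
\]
Divide by $K\lambda$ and let $\lambda\to\infty$.
\end{proof}

\section{Steady-state behavior of the outputs given weak
synchronization}

We can now state the main result.

\begin{theorem}\label{main}
Consider a family of agents \eqref{agent} that achieves bounded
scale-free weak synchronization. Let $n$ be the smallest order of its
members and $K=2^{4n-3}$. There is a set $\Omega$ of at most $pK$
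frequencies, depending only on the family, with the following
properties.
\begin{itemize}
\item Every regular steady-state output is a trigonometric polynomial
with frequencies in $\Omega$.
\item If time is discrete or all members are smooth, then every
steady-state output is regular. Moreover, $P(\sigma)y_i(t)\to0$ for
every agent, network and initial state. Here
$P(z)=\prod_{\omega\in\Omega}(z-\ii\omega)$ in continuous time and
$P(z)=\prod_{\omega\in\Omega}(z-e^{\ii\omega})$ in discrete time.
\end{itemize}
\end{theorem}

\begin{remark}
Thus all regular steady-state outputs are generated by one linear
system $w^+=Sw$, $y=Rw$, with $S$ skew-symmetric in continuous time and
orthogonal in discrete time. This is what we mean by a linear internal
model.
\end{remark}

\begin{proof}
\emph{Step 1: one steady-state output.} Let $x$ be a solution of some
network, and let $\varphi$ be a regular limit of $y_i$ along $t_k$. Fix
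one of the $p$ components. In this step $\varphi$ and all outputs refer
to that component. Note that $\varphi$ is bounded.

Suppose that $J\varphi(\TT)$ lies in no affine hyperplane. Then there
are times $\tau_0,\dots,\tau_K$ for which the points $J\varphi(\tau_b)$
are affinely independent. After shifting $\varphi$ and the sequence
$t_k$, we may assume that all $\tau_b\geq0$.

Take $K+1$ disjoint copies of the network and start copy $b$ at
$x(\tau_b)$. Attach a collector to the $K+1$ copies of node $i$, with
positive weights $\beta_0,\dots,\beta_K$ of sum one, and add a tail of
length $K$. Place one fixed member of order $n$ at all new nodes, with
any initial states, and call their outputs $\bar y_0,\dots,\bar y_K$.
By assumption the solution is bounded, and
\[
\bar y_0(t)-\sum_b\beta_b\,y_i(t+\tau_b)\to0,\qquad
\bar y_l(t)-\bar y_{l-1}(t)\to0\quad(1\leq l\leq K).
\]
Consequently, for every $l$,
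\[
\bar y_l(t_k+\cdot)\to\varphi_\beta
:=\sum_b\beta_b\,\varphi(\cdot+\tau_b).
\]
The tail is a chain \eqref{chain} driven by the state of the collector,
and its equations do not depend on $\beta$. So every $\varphi_\beta$
belongs to the same set $\Phi$ of Lemma~\ref{tail}. The points
$J\varphi_\beta(0)$ fill an open simplex in $\R^K$. The lemma gives
$n\geq1+(4n-3)/4=n+1/4$, a contradiction.

By Lemma~\ref{flat}, each component of a regular steady-state output is
therefore a trigonometric polynomial with at most $K-1$ nonzero
frequencies.

\emph{Step 2: a common set of frequencies.} Every steady-state output
is, on $t\geq0$, the exact output of an agent in some network. Indeed,
it suffices to start its network at an accumulation point of $x(t_k)$.

Let $\varphi$ and $\psi$ be regular steady-state outputs. Realize them
in this way in two disjoint networks, and attach a collector with
weights $\beta$ and $1-\beta$. Its output approaches
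$\chi=\beta\varphi+(1-\beta)\psi$. Being a trigonometric polynomial,
$\chi$ is a limit of itself, and hence a regular steady-state output.
For all but finitely many $\beta\in(0,1)$, each component of $\chi$ has
all frequencies of the corresponding components of $\varphi$ and
$\psi$.

By induction, any finite set of frequencies occurring in a given
component occurs in that component of a single regular steady-state
output. By Step~1, there are at most $K-1$ nonzero frequencies per
component in total. Let $\Omega$ consist of all these frequencies and
$0$.

\emph{Step 3: the second assertion.} Let $x$ be a solution of a
network. Every sequence $t_k\to\infty$ has a subsequence along which
$x(t_k+\cdot)$ converges locally uniformly to a solution $\bar x$ on
$\TT$. This follows from boundedness, using the Arzel\`a--Ascoli
theorem in continuous time. For smooth members $\bar x$ and its outputs
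are smooth, so all steady-state outputs are regular.

In both cases of the assertion, $P(\sigma)y_i(t)=G(x(t))$ for a
continuous function $G$ of the network state. The first assertion gives
$G(\bar x(0))=0$. So $G$ vanishes at every accumulation point of $x(t)$
as $t\to\infty$, and $G(x(t))\to0$.
\end{proof}

If $\hat\zeta_i$ is absent or also tends to zero, much less than
scale-freeness is needed. Let $\mathcal V$ be the graph with three
nodes and two edges $1\to3$ and $2\to3$ of weight one. A \emph{free
output} of an agent is an output, on $t\geq0$, of $\dot x=f(x,0,0)$. A
free output $\varphi$ is \emph{recurrent} if
$\varphi(t_k+\cdot)\to\varphi$ locally uniformly on $[0,\infty)$ for
some $t_k\to\infty$. Periodic and almost periodic outputs are
recurrent.

\begin{theorem}\label{three}
Place a continuous-time agent \eqref{agent} of order $n$ at all three
nodes of $\mathcal V$. Assume that every solution is bounded and
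satisfies $\zeta_3\to0$ and $\hat\zeta_3\to0$. Then every recurrent
free output is a trigonometric polynomial, and together these outputs
have at most $n$ nonzero frequencies.
\end{theorem}

\begin{remark}
No smoothness is assumed here. For even $n$ the bound is attained by
$\dot x=Sx-\zeta$, $y=x$, where $S$ is skew-symmetric with simple
nonzero eigenvalues.
\end{remark}

\begin{proof}
Let $\mathcal F$ be the set of free outputs. Suppose that
$\varphi,\psi\in\mathcal F$ recur along the same sequence $t_k$, and
let agents $1$ and $2$ produce them. Along a subsequence $x_3(t_k)$
converges. The inputs of agent $3$ tend to zero, so $x_3(t_k+\cdot)$
converges to a solution of $\dot x=f(x,0,0)$. Since $\zeta_3\to0$, its
output is $(\varphi+\psi)/2$. This midpoint thus belongs to
$\mathcal F$, and it again recurs along $t_k$.

Let $\varphi\in\mathcal F$ be recurrent. Its forward shifts belong to
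$\mathcal F$ and recur along a common sequence. By induction,
\begin{equation}\label{dyadic}
2^{-m}\sum_{b=1}^{2^m}\varphi(\cdot+\tau_b)\in\mathcal F
\qquad\text{for all }m\geq0,\ \tau_b\geq0 .
\end{equation}
Let $E$ be the span of the functions $\varphi(\cdot+\tau)-\varphi$,
$\tau\geq0$. Suppose that $\dim E>n$. Then some map $\Lambda$,
consisting of $n+1$ evaluations of components at fixed times, sends $E$
onto $\R^{n+1}$. The curve $c(\tau)=\Lambda\varphi(\cdot+\tau)$
satisfies the assumptions of Lemma~\ref{sums}. Use \eqref{dyadic} with
$2^m\geq n+1$, setting the surplus $\tau_b$ to zero. It follows that
$\Lambda\mathcal F$ has positive measure in $\R^{n+1}$. But
$\Lambda\mathcal F$ is the image of the space $\R^n$ of initial states
under a locally Lipschitz map, so it is a null set. Hence
$\dim E\leq n$.

The shifts act on the finite-dimensional space $E+\R\varphi$ as a
continuous semigroup, that is, as a matrix exponential. So $\varphi$ is
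a finite combination of terms $t^le^{zt}$. Being bounded, it equals a
trigonometric polynomial $\varphi_0$ plus a term tending to zero.
Recurrence gives $\varphi_0(t_k+\cdot)\to\varphi$. The shifts of
$\varphi_0$ lie in a finite-dimensional space of trigonometric
polynomials, so $\varphi$ lies there too. The number of its nonzero
frequencies equals $\dim E$, because the functions
$\tau\mapsto e^{\ii\omega\tau}-1$, $\omega\neq0$, are linearly
independent.

Finally, let $\varphi,\psi\in\mathcal F$ be trigonometric polynomials.
Then $(\varphi(\cdot+\tau)+\psi)/2\in\mathcal F$, and for all but
countably many $\tau\geq0$ it has all nonzero frequencies of both. By
induction, the bound $n$ holds for all recurrent free outputs together.
\end{proof}

\section{Scale-free protocols for output synchronization and weak
synchronization of nonlinear MAS}

We now turn to design, in continuous time. Consider heterogeneous,
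fully actuated agents
\begin{equation}\label{plant}
y_i^{(\nu_i)}=\alpha_i(z_i)+b_i(z_i)u_i,\qquad
z_i=(y_i,\dot y_i,\dots,y_i^{(\nu_i-1)}),
\end{equation}
where $\alpha_i,b_i$ are smooth, $b_i$ is invertible everywhere, and
agent $i$ measures $z_i$. The desired behavior is described by a smooth
exosystem on $\R^d$ with a compact invariant set $W$:
\begin{equation}\label{exo}
\dot w=s(w),\qquad y=q(w),\qquad w\in W.
\end{equation}
Let $\mathcal Y$ be the set of limits of its outputs. These limits are
again outputs of \eqref{exo}, so they are regular. We say that
protocols \emph{support} the exosystem if every element of $\mathcal Y$
is a steady-state output of the closed-loop family.

\begin{theorem}\label{design}
Consider agents \eqref{plant} and an exosystem \eqref{exo}.
\begin{itemize}
\item There always exist smooth protocols that support the exosystem
and achieve bounded scale-free output synchronization.
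\item There exist protocols, with closed loops of the form
\eqref{agent}, that support the exosystem and achieve bounded
scale-free weak synchronization if and only if $\mathcal Y$ consists of
trigonometric polynomials with frequencies in one finite set.
\end{itemize}
\end{theorem}

\begin{remark}
The constructions use familiar tools: local reference generators
\cite{wsa,imc} and adaptive node gains for directed graphs
\cite{lwdr,lldc}. The new content is the necessity in the second
assertion. The first assertion shows how far apart the two notions are.
\end{remark}

\begin{proof}
Necessity in the second assertion follows from Theorem~\ref{main}. In
both constructions, agent $i$ runs a generator
\begin{equation}\label{gen}
\dot w_i=F(w_i)-v_i,\qquad v_i=\gamma_i\hat\zeta_i,\qquad \eta_i=w_i,
\end{equation}
with $F$ smooth and $\gamma_i>0$. Let $q_l$ be the $l$th Lie derivative
of $q$ along $F$, and put $e_l=y_i^{(l)}-q_l(w_i)$. Choose $u_i$ such
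that $e_{\nu_i}=-\sum_{l<\nu_i}\binom{\nu_i}{l}e_l$. Then
\[
\dot e_l=e_{l+1}+\frac{\partial q_l}{\partial w}(w_i)\,v_i
\qquad(0\leq l<\nu_i)
\]
is a stable linear system driven by the terms containing $v_i$. If
$w_i$ is bounded and $v_i\to0$, then $z_i$ is bounded and
$y_i-q(w_i)\to0$.

\emph{Weak synchronization.} Choose a skew-symmetric $S$ and a matrix
$R$ that generate all real trigonometric polynomials with the given
frequencies. Use $F(w)=Sw$ and $\gamma_i=1$, and replace $q(w)$ by
$Rw$. The stacked generator state is $(e^{-Lt}\otimes e^{St})w(0)$. By
\eqref{decay} it is bounded and $\hat\zeta_i\to0$, on every graph. Since
$\zeta_i-R\hat\zeta_i\to0$, we obtain $\zeta_i\to0$. An isolated agent
tracks any prescribed $Re^{St}w_0$, so the exosystem is supported.

\emph{Output synchronization.} Let $F$ have compact support and equal
$s$ on $W$. Let $\gamma_i=e^{\theta_i}$ with
$\dot\theta_i=e^{-\theta_i}|\hat\zeta_i|^2$, so that
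$\dot\gamma_i=|\hat\zeta_i|^2$. Norms are now Euclidean. If all
generators start at the same point of $W$, they follow \eqref{exo}.
Hence the exosystem is supported.

At an index that maximizes $|w_i|$ we have $w_i\T\hat\zeta_i\geq0$.
Thus $\max_i|w_i|$ cannot increase while it exceeds the radius of a
ball around the origin containing the support of $F$. So $w$ and
$\hat\zeta$ are bounded, and solutions exist for all $t\geq0$.

Assume that there is a spanning tree. We first find positive numbers
$\delta_i$ and $c$, independent of the gains, such that
$D=\operatorname{diag}(\delta_i)$ satisfies
\begin{equation}\label{coer}
v\T(DL\otimes I)v\geq c|v|^2
\end{equation}
along solutions. Split $v=(v^0,v^1)$ and $D=\operatorname{diag}(D_0,D_1)$
according to \eqref{block}. On the basic bicomponent, let $(\delta_i)$
be a positive left null vector of $L_1$. With sums over this component,
\[
(v^1)\T(D_1L_1\otimes I)v^1=\frac12\sum_{i,j}\delta_ia_{ij}|v_i-v_j|^2,
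\qquad \sum_i\frac{\delta_i}{\gamma_i}v_i=0 .
\]
The second identity puts $0$ in the convex hull of these $v_i$, so
$|v_i|\leq\max_j|v_i-v_j|$. By strong connectivity, the quadratic form
is at least $c_1|v^1|^2$ for some $c_1>0$. Since $L_0$ is a nonsingular
M-matrix, there is a positive diagonal $D_0$ with
$D_0L_0+L_0\T D_0$ positive definite \cite[Theorem 4.25]{qu}.
Multiplying $D_0$ by a small positive number lets us absorb the cross
term containing $L_{01}$. This proves \eqref{coer}.

Because $F$ is globally Lipschitz and $\ker L$ consists of the constant
vectors, we have $|(L\otimes I)F(w)|\leq C|\hat\zeta|$, where $F$ acts
on each $w_i$. Let $V=\frac12\sum_i\delta_i\gamma_i|\hat\zeta_i|^2$.
Using \eqref{coer} and the boundedness of $\hat\zeta$, we get
\begin{align*}
\dot V&=v\T(DL\otimes I)\bigl(F(w)-v\bigr)
+\tfrac12\sum_i\delta_i|\hat\zeta_i|^4\\
&\leq-\tfrac c2|v|^2+C_1|\hat\zeta|^2
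=\sum_i\bigl(C_1-\tfrac c2\gamma_i^2\bigr)\dot\gamma_i
\end{align*}
for a constant $C_1$ depending on the solution. So
$V+\sum_i(c\gamma_i^3/6-C_1\gamma_i)$ is nonincreasing, and the
$\gamma_i$ are bounded. As they are nondecreasing, the $\theta_i$ are
bounded too. It follows that $\hat\zeta$ is square integrable with
bounded derivative. Therefore $\hat\zeta\to0$, $v\to0$ and
$w_i-w_j\to0$, which gives $y_i-y_j\to0$.
\end{proof}

\section{The order of the protocols when the network is known}

The obstruction remains if the network is known, has unit weights, and
the protocols may be time-varying and specially initialized. It then
takes the form of a lower bound on their order.

Let $K=2^m$ with $m\geq1$. The graph $\mathcal G_K$ consists of $K$
sources without incoming edges, a collector attached to them with unit
weights, and a tail of length $K$. It has $N=2K+1$ nodes. Each source
is a copy of \eqref{exo} with scalar output.

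\begin{theorem}\label{order}
Assume that some element of $\mathcal Y$ is not a trigonometric
polynomial.
\begin{itemize}
\item Let the collector be any system with state $x_0$, and let the
tail have the form \eqref{chain}. Suppose that for all initial states
of the sources in $W$ there is a bounded solution on $\mathcal G_K$
with all $\zeta_i\to0$. Then the average order of the tail agents is at
least $1+m/4$.
\item There are linear time-invariant collector and tail agents, each
of order at most $3m+4$, and smooth messages for the sources, such that
all solutions with the sources in $W$ are bounded and all
$\zeta_i\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\varphi$ be a limit of $q(w(\cdot))$ along
$t_k$ that is not a trigonometric polynomial. By Lemma~\ref{flat}, and
after a shift, $J\varphi([0,\infty))$ lies in no affine hyperplane.
Start source $b$ at $w(\tau_b)$, with $\tau_b\geq0$. All tail outputs
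then have the limit $K^{-1}\sum_b\varphi(\cdot+\tau_b)$ along $t_k$. By
Lemma~\ref{sums}, the points $K^{-1}\sum_bJ\varphi(\tau_b)$ form a set
of positive measure. Lemma~\ref{tail} gives the bound.

\emph{Upper bound.} We first construct sets $T_k$, $k\geq1$, of
nonnegative integers with
\begin{equation}\label{peb}
0\in T_k,\qquad |T_k|\leq3\lfloor\log_2k\rfloor+4,\qquad
l\in T_k\ \Longrightarrow\ l+1\in T_k\cup T_{k+1}.
\end{equation}
Put $k$ in $T_k$. For each $b\in\{1,\dots,k\}$, let $r$ be the largest
power of two dividing $b$, and let $a=k-b$.
\begin{itemize}
\item If $a<2r$, put $a$ in $T_k$.
\item If $2r\leq a<3r$, put $2a-2r$ and $2a-2r+1$ in $T_k$.
\end{itemize}
Note that
\begin{equation}\label{age}
k-b\in T_k\quad\text{whenever }0\leq k-b\leq2r .
\end{equation}
Taking $b=k$ gives $0\in T_k$. The numbers $b$ with a given $r$ are
spaced $2r$ apart, so at most one falls under each rule. Each $r$ thus
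contributes at most three elements, which gives the bound on $|T_k|$.

For the last property in \eqref{peb}, the element $k$ has successor
$k+1\in T_{k+1}$. An element from the first rule has its successor in
$T_{k+1}$ by \eqref{age}. In the second rule, the first element has its
successor in $T_k$. The second has successor $2(a+1)-2r$, which lies in
$T_{k+1}$ if $a+1<3r$. If $a+1=3r$, this successor is
$4r=(k+1)-(b-r)$. If $b=r$, it equals $k+1$. Otherwise $b-r$ is a
positive multiple of $2r$, and \eqref{age} applied to $b-r$ gives
$4r\in T_{k+1}$. This proves \eqref{peb}.

Now number the agents backwards, from $k=1$ at the end of the tail to
$k=K+1$ at the collector. Let $\bar y$ be the average of the source
outputs. For each $l\in T_{K+2}$, each source transmits
$(1+\sigma)^l$ applied to its output, which is a smooth function of its
state. Let $\xi_{K+2,l}=(1+\sigma)^l\bar y$ be the average of these
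messages. Agent $k\leq K+1$ has states $\xi_{k,l}$ for $l\in T_k$,
output $\xi_{k,0}$, and dynamics
\[
\dot\xi_{k,l}=-\xi_{k,l}+
\begin{cases}\xi_{k,l+1},&l+1\in T_k,\\
\xi_{k+1,l+1},&\text{otherwise.}\end{cases}
\]
It transmits its state, padded with zeros to a common length. The
weights are known, so it can recover the variables $\xi_{k+1,l}$ from
its signal $\hat\zeta$. By \eqref{peb} the dynamics are well defined
and the order is at most $3m+4$.

The errors $\xi_{k,l}-(1+\sigma)^l\bar y$ satisfy the same equations
and are zero for $k=K+2$. Ordered by $l$, they form a triangular linear
system with diagonal entries $-1$, so they tend to zero. Each
$(1+\sigma)^l\bar y$ is bounded because $W$ is compact. Hence all
states are bounded, the outputs of the collector and the tail approach
$\bar y$, and all $\zeta_i\to0$.
\end{proof}

\section{Examples}

\subsection{Oscillators that negotiate their frequency}

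Let $y_i=(\omega_i,z_i)\in\R\times\mathbb C$ and $\dot y_i=u_i$, with
the static protocol
\[
u_i=(0,\ii\omega_iz_i)-\zeta_i .
\]
Neither $\max_i|\omega_i|$ nor $\max_i|z_i|$ can increase, so solutions
are bounded on every graph. If there is a spanning tree, all $\omega_i$
tend to a common $\bar\omega$. Then $\tilde z=e^{-\ii\bar\omega t}z$
satisfies $\dot{\tilde z}=-L\tilde z+o(1)$, and \eqref{decay} gives
$L\tilde z\to0$. So the protocol achieves scale-free output
synchronization.

On the graph $\mathcal V$, however,
\[
y_1=(1,e^{\ii t}),\qquad y_2=(-1,e^{-\ii t}),\qquad
y_3=\bigl(0,\tfrac15(4\cos t+2\sin t)\bigr)
\]
is a solution with $\zeta_3=\bigl(0,\frac15(4\sin t-2\cos t)\bigr)$.
The equivalence in \cite[Theorem 2]{weak} therefore fails already for
integrators with a quadratic protocol. Every synchronized trajectory
here is a trigonometric polynomial. Nevertheless, Theorem~\ref{main}
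shows that no family \eqref{agent} that retains such trajectories for
infinitely many frequencies achieves bounded scale-free weak
synchronization.

\subsection{Van der Pol oscillators}

Let $W$ be the limit cycle of $\ddot y-(1-y^2)\dot y+y=0$. Its output
is not a trigonometric polynomial. Otherwise, let $ce^{\ii\omega t}$ be
the term of highest frequency, with $\omega>0$. Then $y^2\dot y$
contains $\ii\omega c^3e^{3\ii\omega t}$, which no other term of the
equation cancels. By Theorem~\ref{design}, this waveform is compatible
with bounded scale-free output synchronization but not with bounded
scale-free weak synchronization. By Theorem~\ref{order}, the order it
requires on $\mathcal G_K$ is $\Theta(\log N)$.

\subsection{Unbounded gains}

Boundedness of the protocol states cannot be dropped from
Theorem~\ref{main}. Let $F$ be any smooth vector field with compact
support, and consider
\[
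\dot y_i=F(y_i)-e^{\theta_i}\zeta_i,\qquad \dot\theta_i=e^{-\theta_i}.
\]
The outputs are bounded, by the argument used for \eqref{gen}. Since
$e^{\theta_i(t)}=e^{\theta_i(0)}+t$, we have
$\dot y=-t(L\otimes I)y+O(1)$. By \eqref{decay},
\[
|\zeta(t)|\leq Ce^{-ct^2/2}+C\int_0^te^{-c(t^2-\tau^2)/2}\,d\tau\to0
\]
on every graph. An isolated agent follows $\dot y=F(y)$. So nonlinear
steady states are possible if the gains are allowed to diverge.

\section{Conclusion}

For linear systems, weak synchronization comes with scale-free output
synchronization at no extra cost. For smooth finite-dimensional systems
with bounded states, we have shown that it can hold on all graphs only
if the steady-state outputs are those of one linear oscillator.
Additional communication does not remove this restriction. On the known
networks $\mathcal G_K$, it allows other waveforms at the price of an
order that grows logarithmically with the number of agents.

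These results concern exact convergence and bounded solutions. They do
not cover discontinuous protocols or protocols with delays. For merely
Lipschitz agents in continuous time, Theorem~\ref{main} makes no claim
about nonsmooth steady-state outputs. It also remains open whether the
exponential bound on the number of frequencies in Theorem~\ref{main}
can be replaced by a linear one, as in Theorem~\ref{three}.

\end{document}
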